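# Optimization over Graphs with Quadratic Measurements: Error Bounds and Linear Convergence for Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the minimization of $h(q(x)-z)+G(x)$, where $z$ is a data vector and the loss $h$, the measurement map $q$ and the regularizer $G$ are piecewise quadratic with polyhedral pieces. No convexity is assumed. We prove that, for all $z$ outside an algebraic hypersurface, a Lipschitzian error bound and the Kurdyka–Łojasiewicz inequality with exponent $1/2$ hold around every stationary point. In particular, Frobenius-regularized matrix completion satisfies the Luo–Tseng conditions for every sampling graph, every rank, and almost all values of the observed entries. For such data, the asynchronous algorithm of Cannelli, Facchinei, Scutari and Kungurtsev converges linearly to a stationary point from every initialization, given bounded delays and a small enough stepsize. These results follow from a chain rule for error bounds of semialgebraic functions, valid for almost all data, which needs no rank or transversality condition. We do not estimate how the constants depend on the problem size. Counterexamples show that the error bound does not extend to all data, to general cubic measurements, or to fixed curved constraints.

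**Index Terms**—Asynchronous algorithms; error bounds; Kurdyka–Łojasiewicz exponent; linear rate; matrix completion; nonconvex optimization.

## I. Introduction

We study nonconvex, nonsmooth data-fitting problems of the form

$$
\min_{x\in\mathbb R^n}\; V_z(x)\triangleq h\big(q(x)-z\big)+G(x). \tag{P}
$$

Here $z\in\mathbb R^m$ collects the observations, $q:\mathbb R^n\to\mathbb R^m$ predicts them, $h$ is a loss, and $G$ is a regularizer. Both $h$ and $G$ may take the value $+\infty$ and thereby encode constraints. In a network, each agent owns a block of $x$, and each measurement involves a few neighboring blocks.

Cannelli, Facchinei, Scutari and Kungurtsev [1] proposed an asynchronous algorithm, DAsyFLEXA, for such partitioned problems. They proved a sublinear rate in general and a linear rate under the Luo–Tseng error bound conditions [2]. The reach of the second result depends on which problems satisfy those conditions. The classical examples have a *linear* map $q$. The main nonconvex applications in [1], namely matrix completion, power system state estimation and cooperative localization, have a *quadratic* one. For them the objective is quartic, the stationary points need not be isolated, and the rank of the Jacobian of $q$ varies from point to point.

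Does the error bound hold for these problems on an arbitrary graph? It can fail already for a $1\times1$ matrix. We show that it fails only for exceptional values of the data.

### A. Major contributions

A property holds for *generic* $z$ if it holds outside the zero set of a nonzero polynomial. It then holds with probability one whenever $z$ contains additive noise with a density, however small.

1. **Error bounds for quadratic measurements.** If $h$, $q$ and $G$ are piecewise quadratic, then for generic $z$ a Lipschitzian error bound holds around all stationary points, including saddles. The Kurdyka–Łojasiewicz (KL) inequality holds there with exponent $1/2$ (Theorem 1). Only the data are generic. The graph, the measurement map and the regularizer are arbitrary, and no incoherence, identifiability or strict complementarity is assumed.

2. **A chain rule.** Let $h,q,G$ be semialgebraic and satisfy mild continuity conditions. For generic $z$, the function $V_z$ inherits any error bound exponent or KL exponent shared by the functions $G+\langle s,q\rangle$ and $h-\langle s,\cdot\rangle$, $s\in\mathbb R^m$ (Theorem 2). This reduces quartic problems to quadratic ones. It also covers regularized matrix factorizations of any depth.

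3. **Linear convergence.** Regularized matrix completion with generic data satisfies the Luo–Tseng conditions (Corollary 3). Under bounded delays and a stepsize restriction, DAsyFLEXA converges linearly on it from every starting point (Theorem 4).

The limit is a stationary point and need not be a global minimizer. Structured data, such as noiseless observations, may be exceptional.

### B. Related works

We group the closest results by the kind of assumption they make.

(a) *Linear or regular inner maps.* Error bounds for quadratic objectives over polyhedra, and for strongly convex losses composed with linear maps, are classical [2]–[4]. For convex problems with linear $q$, Zhou and So [5] and Drusvyatskiy and Lewis [6] derive an error bound from separate properties of the loss and the regularizer, together with a regularity condition linking the two. We use the same splitting. The composition rule for KL exponents of Li and Pong [7] requires a surjective Jacobian. The rules of Josz and Ouyang [8] rely on constant rank or on symmetry.

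(b) *Generic perturbations.* Drusvyatskiy, Ioffe and Lewis [9] prove that composite semialgebraic problems are generically nondegenerate. Besides shifting $z$, they add a generic linear function of $x$, which makes the stationary points isolated. That term changes the model and cannot be produced by measurement noise. In matrix completion with rank at least two, no nonzero stationary point is isolated, whatever the data.

(c) *Factorized models.* Recovery, landscape and rate guarantees are available under random sampling or restricted isometry assumptions [10]–[12]. Error bounds and KL exponents are known for regularized factorizations of a fully observed matrix [13], [14]. For the Burer–Monteiro form of the max-cut relaxation, a local linear rate is known for generic dense costs and large rank [15]. Noiseless overparametrized problems can converge sublinearly [16]. To our knowledge, no earlier error bound covers arbitrary sampling graphs and all stationary points.

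(d) *Techniques.* We assume failure on an open set of parameters and differentiate along a family of bad arcs. This device comes from equisingularity theory; see Teissier [17] and Kurdyka and Parusiński [18]. Lemma 9 is a version of Ioffe's Sard theorem [19]. The convergence analysis follows the pattern of [1] and [20].

Section II gives examples, Section III the main results, and Section IV the counterexamples. The proofs of the main results are in the Appendix.

## II. Motivating Examples

*Example #1 – Matrix completion.* Given entries $Z_{ab}$, $(a,b)\in\Omega$, and $\lambda,\xi>0$, consider

$$
\min_{X\in\mathbb R^{r\times n_1},\;Y\in\mathbb R^{r\times n_2}}\;
\tfrac12\big\|(X^TY-Z)_\Omega\big\|_F^2+\tfrac\lambda2\|X\|_F^2+\tfrac\xi2\|Y\|_F^2. \tag{1}
$$

This is (P) with $q=(X^TY)_\Omega$, $z=Z_\Omega$ and $h=\frac12\|\cdot\|^2$. Nonnegativity constraints, $\ell_1$ penalties, and Huber or $\ell_1$ losses are also piecewise quadratic. Nonnegative, sparse and robust factorizations are therefore covered as well.

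*Example #2 – Estimation over networks.* In localization from squared distances, $q_{ij}(x)=\|x_i-x_j\|^2$ on the edges of a graph. In power networks, flows, injections and squared voltage magnitudes are quadratic in the rectangular voltage coordinates. Phase retrieval has the same form.

*Example #3 – Two-layer ReLU networks.* For arbitrary inputs $u_1,\dots,u_m$, the outputs $q_e(a,w)=\sum_j a_j\max\{0,\langle w_j,u_e\rangle\}$ are quadratic on each polyhedral activation region. Here $z$ is the vector of real-valued labels.

*Example #4 – Quadratic constraints.* If $h$ is the indicator function of a polyhedron, (P) includes all quadratically constrained quadratic programs, with right-hand side $z$. A related problem with a fixed right-hand side is

$$
\min\;\sum_{\{i,j\}\in\mathcal E}c_{ij}\langle x_i,x_j\rangle\quad\text{s.t.}\quad x_i\in\mathbb R^r,\ \|x_i\|^2=1\ \text{ for all }i, \tag{2}
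$$

the Burer–Monteiro form of the max-cut relaxation on a graph with edge set $\mathcal E$.

*Example #5 – Deep matrix completion.* For a linear map $\mathcal A$, a depth $K\ge3$ and $\lambda>0$, consider

$$
\min_{W_1,\dots,W_K}\; h\big(\mathcal A(W_K\cdots W_1)-z\big)+\tfrac\lambda2\sum_{l=1}^K\|W_l\|_F^2. \tag{3}
$$

The measurements now have degree $K$, so this example needs the general chain rule.

## III. Error Bounds and Linear Convergence

Let $\partial$ denote the limiting subdifferential [21]. For $s\in\mathbb R^m$, define

$$
G_s(x)\triangleq G(x)+\langle s,q(x)\rangle,\qquad h_s(w)\triangleq h(w)-\langle s,w\rangle,
$$

and let

$$
\Gamma\triangleq\big\{(z,x,s,v):\ s\in\partial h(q(x)-z),\ v\in\partial G_s(x)\big\}.
$$

The *stationary set* and the *residual* of (P) are

$$
\mathcal X_z^\star\triangleq\{x:(z,x,s,0)\in\Gamma\text{ for some }s\},\qquad
\rho_z(x)\triangleq\inf\{\|v\|:(z,x,s,v)\in\Gamma\text{ for some }s\}.
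$$

These are the usual notions. If $h$ is $C^1$ and $q$ is locally Lipschitz, then $\rho_z(x)=d(0,\partial V_z(x))$; see Appendix B. For constrained problems, $\mathcal X_z^\star$ is the set of KKT points. For (2), the residual is the norm of the Riemannian gradient.

### A. Assumptions

**Assumption A (Semialgebraic problems).**

- **(A1)** $G$ and $h$ are semialgebraic, have nonempty closed domains, and are continuous on their domains.
- **(A2)** $q$ is semialgebraic and locally Lipschitz.

A function is *piecewise quadratic* if its domain is a nonempty finite union of closed convex polyhedra, on each of which it equals a polynomial of degree at most two. It need not be convex.

**Assumption B (Piecewise quadratic problems).** $G$, $h$ and the components of $q:\mathbb R^n\to\mathbb R^m$ are piecewise quadratic.

Assumption B implies Assumption A.

**On the error bounds.** Let $f$ have stationary set $\mathcal X^\star$ and residual $\rho$. For $f=V_z$ these are defined above. For any other function we use $\mathcal X^\star=\{x:0\in\partial f(x)\}$ and $\rho(x)=d(0,\partial f(x))$.

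We say that $f$ satisfies $(\mathrm E_\alpha)$, respectively $(\mathrm K_\beta)$, if for every $R>0$ there are $\kappa,\epsilon>0$ such that $\|x\|\le R$ and $\rho(x)\le\epsilon$ imply

$$
(\mathrm E_\alpha):\quad d(x,\mathcal X^\star)\le\kappa\,\rho(x)^\alpha,
\qquad\qquad
(\mathrm K_\beta):\quad d\big(f(x),f(\mathcal X^\star)\big)\le\kappa\,\rho(x)^\beta .
$$

The distance to the empty set is $+\infty$. All functions below are continuous on their domains and have finitely many stationary values (Lemma 6). Hence $(\mathrm K_\beta)$ gives the KL inequality with exponent $1/\beta$ at every stationary point.

### B. Error bounds for generic data

**Theorem 1.** *Under Assumption B, for generic $z$, the function $V_z$ has finitely many stationary values and satisfies $(\mathrm E_1)$ and $(\mathrm K_2)$.*

Theorem 1 is a consequence of the following chain rule.

**Theorem 2.** *Let Assumption A hold, and let $\alpha,\beta>0$ be rational.*

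*(a) If $G_s$ and $h_s$ satisfy $(\mathrm E_\alpha)$ for every $s$, then $V_z$ satisfies $(\mathrm E_\alpha)$ for generic $z$.*

*(b) If $G_s$ and $h_s$ satisfy $(\mathrm K_\beta)$ for every $s$, then $V_z$ satisfies $(\mathrm K_\beta)$ for generic $z$.*

*Proof.* See Appendix C for both theorems. ∎

The constants in the hypotheses may depend arbitrarily on $s$. This is essential. For a quadratic $G_s$, they blow up as a nonzero eigenvalue of the Hessian tends to zero. In (1), that Hessian is singular at the multiplier $s$ of every nonzero stationary point.

Suppose now that $F\triangleq h(q(\cdot)-z)$ is smooth and $G$ is convex, and put $x^+\triangleq\operatorname{prox}_G(x-\nabla F(x))$. The Luo–Tseng conditions, which are Assumption B of [1], read as follows.

- **(LT1)** For every $\eta$ there are $\kappa,\epsilon>0$ such that $V_z(x)\le\eta$ and $\|x-x^+\|\le\epsilon$ imply $d(x,\mathcal X_z^\star)\le\kappa\|x-x^+\|$.
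- **(LT2)** There is $\delta>0$ such that stationary points with different values are at least $\delta$ apart.

**Corollary 3.**

*(a) For every $\Omega$, $r$ and $\lambda,\xi>0$, Problem (1) satisfies LT1 and LT2 for generic $Z_\Omega$.*

*(b) Let $h,q,G$ be polynomials of degree at most two. For generic $z$, the function $V_z$ is Morse–Bott: near each stationary point, $\mathcal X_z^\star$ is a manifold whose tangent space is the kernel of the Hessian. Every stationary point is then a local minimizer or has a direction of negative curvature.*

*(c) For every graph and every $r$, Problem (2) satisfies $(\mathrm E_1)$ and $(\mathrm K_2)$ for generic $c\in\mathbb R^{\mathcal E}$.*

*(d) For every $\mathcal A$, $K\ge3$, $\lambda>0$, all layer widths and every piecewise quadratic $h$, Problem (3) satisfies $(\mathrm E_1)$ and $(\mathrm K_2)$ for generic $z$.*

*Proof.* See Appendix D. ∎

*Remark (small noise).* In Theorem 1, fix $R$ and let $\kappa(z)$ be the infimum of the $\kappa\ge1$ for which both bounds hold with $\epsilon=1/\kappa$. This function is semialgebraic, so it solves a nontrivial polynomial equation whose coefficients are polynomials in $z$. If $P$ is the leading coefficient, Cauchy's bound on roots gives $\kappa(z)\le C/|P(z)|$ for generic $z$ in any bounded set. Thus, for every $z_0$ and generic $e$,

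$$
\kappa(z_0+\sigma e)=O(\sigma^{-\deg P})\qquad\text{as }\sigma\downarrow0 .
$$

For a fixed model, the constants deteriorate at most polynomially as the noise vanishes.

### C. Convergence analysis

We recall DAsyFLEXA [1]. Partition $x=(x_1,\dots,x_N)$ among $N$ agents, and write $F=\sum_if_i$ and $G(x)=\sum_ig_i(x_i)$. At iteration $k$, one agent $i=i^k$ computes

$$
\hat x_i^k=\arg\min_u\Big\{\tilde f_i\big(u;x^k(i,i)\big)+\sum_{j\ne i}\big\langle\nabla_if_j(x^k(i,j)),u\big\rangle+g_i(u)\Big\} \tag{4}
$$

and sets $x_i^{k+1}=x_i^k+\gamma(\hat x_i^k-x_i^k)$. The other blocks do not change. The vectors $x^k(i,j)$ are delayed copies of the iterate, and $\tilde f_i$ is a convex surrogate of $f_i$. Only those $f_j$ that depend on $x_i$ contribute to (4).

**Assumption C (On the partition and the surrogates).**

- **(C1)** $h$ is $C^1$, each $\nabla f_i$ is locally Lipschitz, and each $g_i$ is convex.
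- **(C2)** $x^0\in\operatorname{dom}G$, and $\{x:V_z(x)\le V_z(x^0)\}$ is bounded.
- **(C3)** $\tilde f_i(\cdot\,;y)$ is differentiable and $\tau$-strongly convex. Its gradient $\nabla\tilde f_i(u;y)$ is locally Lipschitz in $(u,y)$, and $\nabla\tilde f_i(y_i;y)=\nabla_if_i(y)$.

**Assumption D (On the asynchronous model).**

- **(D1)** Every agent updates at least once in any $B$ consecutive iterations.
- **(D2)** Each block of $x^k(i,j)$ is taken from one of $x^{k-D},\dots,x^k$, where $x^l=x^0$ for $l<0$. Block $i$ of $x^k(i,i)$ is $x_i^k$.

The next theorem uses a Lipschitz constant $L$ of the gradients on a compact set containing the iterates. It is defined in Appendix E and does not depend on $\gamma$ or on the delays.

**Theorem 4.** *Consider (P) under Assumption B, or Problem (3) with piecewise quadratic $h$. For generic $z$ the following holds. Under Assumptions C and D, if*

$$
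0<\gamma\le1\qquad\text{and}\qquad\gamma<\frac{2\tau}{L(2D+1)},
$$

*then $\{x^k\}$ converges R-linearly to a point $x^\star\in\mathcal X_z^\star$, and $\{V_z(x^k)\}$ converges R-linearly to $V_z(x^\star)$.*

*Proof.* See Appendix E. ∎

The exceptional set of data does not depend on the initialization, the surrogates or the delays. Problem (1) satisfies C1 and C2 for every $x^0$. Theorem 1 also gives linear rates for other methods whose rate is governed by the KL exponent, such as proximal alternating linearized minimization with bounded iterates [22].

## IV. Counterexamples

**Proposition 5.** *Let $n=2$, $m=1$ and $h(w)=w^2/2$. Property $(\mathrm E_1)$ fails near a global minimizer in each of the following cases.*

*(a) Exceptional data: $q=x_1x_2$, $G=\frac12\|x\|^2$, and $z=1$.*

*(b) Cubic measurements: $q=x_1^3+\frac32x_1x_2^2$, $G=\frac12\|x\|^2$, and any $z>1$.*

*(c) A fixed curved constraint: $q=x_1+\frac12x_2^2$, $G$ the indicator of the unit disk, and any $z>1$.*

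*Proof.* There are finitely many stationary values, so an isolated global minimizer is an isolated stationary point. In each case we find such a minimizer, together with points at distance of order $\theta$ from it whose residual is $O(\theta^3)$.

(a) Here $V_z=\frac12+\frac12(x_1-x_2)^2+\frac12x_1^2x_2^2$. The only minimizer is $0$, and $\nabla V_z(\theta,\theta)=(\theta^3,\theta^3)$.

(b) In polar coordinates, $q=r^3\varphi(\theta)$ with

$$
\varphi(\theta)=1-\tfrac12(1-\cos\theta)^2(2+\cos\theta).
$$

Since $V_z(1,0)<z^2/2$, every global minimizer has $q>0$. It must then have $\theta=0$, since otherwise the same value of $q$ is attained with a smaller $r$. On that ray $V_z$ is a nonconstant polynomial, so there are finitely many minimizers. Along the origin-centered circle through one of them, $\partial_rV_z=O(\theta^4)$ and $\partial_\theta V_z=O(\theta^3)$.

(c) On the disk, $q\le1-\frac12(1-x_1)^2$, with equality on the circle. Hence $(1,0)$ is the only minimizer. At $(\cos\theta,\sin\theta)$ with small $\theta$, the radial part of $\nabla F$ points inward and is cancelled by the normal cone. The tangential part is $O(\theta^3)$. ∎

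Case (a) is the $1\times1$ instance of (1). In case (c), Theorem 1 restores the error bound if the radius of the disk is also treated as generic data.

## V. Appendix

### A. Notation

Norms are Euclidean. In Appendix C, $O(\cdot)$ refers to $t\downarrow0$ with $z$ fixed. In Appendix E, its constants are independent of the iteration $k$.

### B. Preliminaries

We use four known facts.

**(F1) Semialgebraic sets** [23]. Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic set either has nonempty interior or lies in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

**(F2) Puiseux's theorem with parameters** [24]. Let $U\subseteq\mathbb R^m$ be nonempty and open, and let $a:U\times(0,1)\to\mathbb R^k$ be bounded and semialgebraic. There are an open ball $U'\subseteq U$, an integer $p\ge1$ and $\epsilon>0$ such that $(z,t)\mapsto a(z,t^p)$ extends from $U'\times(0,\epsilon)$ to a real-analytic map on $U'\times(-\epsilon,\epsilon)$.

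**(F3) Projection formula** [25]. The domain of a lower semicontinuous semialgebraic function $f$ has a finite partition into semialgebraic $C^1$ manifolds $M$ with the following property. Each $f|_M$ is $C^1$, and for $x\in M$ and $v\in\partial f(x)$, its differential at $x$ is the restriction of $\langle v,\cdot\rangle$ to the tangent space of $M$.

Consequently, if $x(y)$ and $v(y)\in\partial f(x(y))$ are semialgebraic maps on an open set, then

$$
d(f\circ x)=\langle v,dx\rangle\quad\text{on a dense open subset.} \tag{5}
$$

Indeed, on a dense open subset, $x$ is $C^1$ and stays locally in one manifold.

**(F4) Sum rule** [21, Theorem 9.13 and Exercise 10.10]. If $f$ is lower semicontinuous and $\psi$ is $c$-Lipschitz near $x$, then every element of $\partial(f+\psi)(x)$ lies within distance $c$ of $\partial f(x)$.

In particular, if $q$ is $c$-Lipschitz near $x$, then

$$
d(0,\partial G_{s'}(x))\le d(0,\partial G_s(x))+c\,\|s-s'\|. \tag{6}
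$$

If $h$ is $C^1$ and $s=\nabla h(q(x)-z)$, then $V_z-G_s$ has arbitrarily small Lipschitz constants near $x$. Thus F4 also gives $\partial V_z(x)=\partial G_s(x)$. Finally, a function that is continuous on its closed domain has a closed subdifferential graph.

**Lemma 6 (Envelope identity).** *Let Assumption A hold. Let $y\mapsto(z,x,s,v)(y)\in\Gamma$ be semialgebraic on an open set, and put $W(y)\triangleq V_{z(y)}(x(y))$. On a dense open subset,*

$$
dW=\langle v,dx\rangle-\langle s,dz\rangle. \tag{7}
$$

*Moreover, each of the functions $V_z$, $G_s$ and $h_s$ has finitely many stationary values.*

*Proof.* Put $\Phi(x,s)\triangleq G_s(x)$. As $(x',s')\to(x,s)$,

$$
\Phi(x',s')=G_s(x')+\langle s'-s,q(x)\rangle+o(\|s'-s\|).
$$

Hence $(v,q(x))$ is a Fréchet subgradient of $\Phi$ at $(x,s)$ whenever $v$ is one of $G_s$ at $x$. Taking limits with $s$ fixed extends this to limiting subgradients.

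Write $u(y)\triangleq q(x(y))$. By (5), on a dense open subset,

$$
d\,\Phi(x,s)=\langle v,dx\rangle+\langle u,ds\rangle,\qquad d\,h(u-z)=\langle s,du-dz\rangle .
$$

Since $W=\Phi(x,s)-\langle s,u\rangle+h(u-z)$, identity (7) follows.

Now fix $z$. If the semialgebraic set $V_z(\mathcal X_z^\star)$ were infinite, it would contain an open interval. On that interval we could select $(z,x(y),s(y),0)\in\Gamma$ with $W(y)=y$, contradicting (7). The same argument, with (5), applies to $G_s$ and $h_s$. ∎

The next lemma is essentially known [3], [7]. We prove it in the form we need.

**Lemma 7.** *Every piecewise quadratic function $f$ satisfies $(\mathrm E_1)$ and $(\mathrm K_2)$.*

*Proof.* Let $f_P$ be the polynomial that represents $f$ on the piece $P$. A vector $v$ is a Fréchet subgradient at $x$ if and only if $v-\nabla f_P(x)$ is normal to $P$ at $x$ for every piece $P\ni x$.

The hyperplanes defining the pieces partition $\operatorname{dom}f$ into relatively open cells. On a cell $C$, the pieces containing $x$ and their normal cones are constant. The Fréchet graph over $C$ is therefore described by finitely many weak and strict linear inequalities. Its closure is a polyhedron $Q_C$, and the graph of $\partial f$ is the union of the $Q_C$.

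The projection of $Q_C$ onto the $v$-space is closed. If it misses $0$, then $\|v\|$ is bounded away from zero on $Q_C$, and a small $\epsilon$ excludes this polyhedron. Otherwise, Hoffman's bound gives a constant $\kappa$ such that every $(x,v)\in Q_C$ admits $(x',0)\in Q_C$ with $\|x-x'\|\le\kappa\|v\|$. This proves $(\mathrm E_1)$.

Take a piece $P\supseteq C$. Throughout $Q_C$, the vector $v-\nabla f_P(x)$ is orthogonal to $C-C$. Hence

$$
f(x)-f(x')=\tfrac12\langle\nabla f_P(x)+\nabla f_P(x'),x-x'\rangle=\tfrac12\langle v,x-x'\rangle,
$$

which proves $(\mathrm K_2)$. ∎

### C. Proof of Theorems 1 and 2

Under Assumption B, the functions $G_s$ and $h_s$ are piecewise quadratic. Theorem 1 thus follows from Theorem 2 and Lemmas 6 and 7.

We prove Theorem 2 in three steps, all under Assumption A. Step 1 shows that, generically, the multiplier is controlled linearly by the residual. Step 2 controls the stationary set under changes of the data. Step 3 freezes the multiplier and applies the hypotheses.

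#### 1) Step 1 – The residual controls the multiplier

**Lemma 8.** *Let $U\subseteq\mathbb R^m$ be nonempty and open. Let $x,s,v$ be semialgebraic maps on $U\times(0,1)$ such that $x$ is bounded and*

$$
\big(z,x(z,t),s(z,t),v(z,t)\big)\in\Gamma,\qquad\|v(z,t)\|\le t .
$$

*Then, for every $z$ in some nonempty open subset of $U$, the limits $\bar x$ of $x(z,t)$ and $\bar s$ of $s(z,t)$ as $t\downarrow0$ exist, and*

$$
\|s(z,t)-\bar s\|=O\big(\|v(z,t)\|\big). \tag{8}
$$

*Proof.* We may take $U$ bounded. By Assumption A, $W(z,t)\triangleq V_z(x(z,t))$ is then bounded.

Apply F2 to the bounded map $\big(x,v,W,s/(1+\|s\|)\big)$ and replace $t$ by $t^p$. This substitution does not affect the conclusion. Now $x$, $v$ and $W$ are analytic on $U'\times(-\epsilon,\epsilon)$, with $v(z,0)=0$, and $s$ is continuous for $t>0$.

By Lemma 6 and continuity, throughout $U'\times(0,\epsilon)$,

$$
\partial_tW=\langle v,\partial_tx\rangle,\qquad s=(D_zx)^Tv-\nabla_zW. \tag{9}
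$$

If $v\equiv0$, then $W$ does not depend on $t$. Neither does $s$, and (8) holds.

Otherwise, write $v=t^k\tilde v$, where $k\ge1$, $\tilde v$ is analytic, and $\tilde v(\cdot,0)\not\equiv0$. Fix $z$ in the nonempty open set where $\tilde v(z,0)\ne0$. Then $\|v(z,t)\|$ has exact order $t^k$. Differentiating the first identity in (9) with respect to $z$ gives

$$
\partial_t\nabla_zW=t^k\,\nabla_z\langle\tilde v,\partial_tx\rangle=O(t^k).
$$

Thus $\nabla_zW(z,t)=\nabla_zW(z,0)+O(t^{k+1})$. Since $D_zx$ stays bounded as $t\downarrow0$, the second identity in (9) yields

$$
s(z,t)=-\nabla_zW(z,0)+O(t^k).
$$

This is (8), with $\bar s=-\nabla_zW(z,0)$. ∎

#### 2) Step 2 – Stability of the stationary set

**Lemma 9.** *For generic $z$ and every $R>0$, there are $\kappa,\epsilon>0$ such that*

$$
x\in\mathcal X_{z'}^\star,\quad\|x\|\le R,\quad\|z'-z\|\le\epsilon
\quad\Longrightarrow\quad d(x,\mathcal X_z^\star)\le\kappa\|z'-z\|. \tag{10}
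$$

*Proof.* The set of $z$ for which the statement fails is semialgebraic. Suppose it has nonempty interior. It is the union, over integers $R$, of the semialgebraic sets on which the statement fails with radius $R$. One of these has positive measure and hence contains an open ball $U$.

By F1, there are semialgebraic maps $x$ and $z'$ on $U\times(0,1)$ with

$$
x\in\mathcal X_{z'}^\star,\qquad\|x\|\le R,\qquad\|z'-z\|\le t,\qquad\|z'-z\|<t\,d(x,\mathcal X_z^\star). \tag{11}
$$

Apply F2 and replace $t$ by $t^p$, which preserves (11). Both maps are now analytic across $t=0$, and $z'(\zeta,0)=\zeta$ for all $\zeta\in U'$.

Fix $z\in U'$ and a closed ball in $U'$ centered at $z$. For small $t$, the map $\zeta\mapsto\zeta-z'(\zeta,t)+z$ is a $\frac12$-contraction of this ball into itself. Its fixed point $\zeta_t$ satisfies

$$
z'(\zeta_t,t)=z,\qquad\|\zeta_t-z\|\le2\|z'(z,t)-z\|.
$$

Hence $x(\zeta_t,t)\in\mathcal X_z^\star$. Since $D_zx$ is bounded near $(z,0)$,

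$$
d\big(x(z,t),\mathcal X_z^\star\big)=O\big(\|z'(z,t)-z\|\big).
$$

For small $t$ this contradicts the last inequality in (11). ∎

#### 3) Step 3 – Transfer of the bounds

Suppose that the conclusion of (a), or of (b), is false. The set of $z$ where it fails is semialgebraic, because the exponent is rational. As in Lemma 9, it then fails with one radius $R$ on an open ball $U$. After shrinking $U$, the conclusion of Lemma 9 holds at each of its points.

By F1, we can select semialgebraic maps $x,s,v$ on $U\times(0,1)$ with $(z,x,s,v)\in\Gamma$, $\|x\|\le R$, $\|v\|\le t$, and

$$
\|v\|^\alpha<t\,d(x,\mathcal X_z^\star)\quad\text{in case (a)},\qquad
\|v\|^\beta<t\,d\big(V_z(x),V_z(\mathcal X_z^\star)\big)\quad\text{in case (b)}. \tag{12}
$$

Fix a point $z$ provided by Lemma 8, and put $w\triangleq q(x)-z$. We have $s-\bar s\in\partial h_{\bar s}(w)$. Hence (6) and (8) give

$$
d\big(0,\partial G_{\bar s}(x)\big)=O(\|v\|),\qquad d\big(0,\partial h_{\bar s}(w)\big)=O(\|v\|). \tag{13}
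$$

The functions $G_{\bar s}$ and $h_{\bar s}$ no longer depend on $t$.

*Case (a).* By (13) and the hypothesis, for small $t$ there are $x'$ and $w'$ with

$$
0\in\partial G_{\bar s}(x'),\qquad\bar s\in\partial h(w'),\qquad\|x'-x\|+\|w'-w\|=O(\|v\|^\alpha).
$$

Put $z'\triangleq q(x')-w'$. Then $(z',x',\bar s,0)\in\Gamma$, so $x'\in\mathcal X^\star_{z'}$. Since $q$ is locally Lipschitz, $\|z'-z\|=O(\|v\|^\alpha)$. By (10) with radius $R+1$,

$$
d(x,\mathcal X_z^\star)\le\|x-x'\|+\kappa\|z'-z\|=O(\|v\|^\alpha).
$$

This contradicts (12) for small $t$.

*Case (b).* Put $\bar w\triangleq q(\bar x)-z$. Letting $t\downarrow0$ in (13) shows that $\bar x$ is stationary for $G_{\bar s}$ and $\bar w$ is stationary for $h_{\bar s}$. Thus $\bar x\in\mathcal X_z^\star$.

Both functions have finitely many stationary values. For small $t$, the ones nearest to $G_{\bar s}(x)$ and $h_{\bar s}(w)$ are therefore $G_{\bar s}(\bar x)$ and $h_{\bar s}(\bar w)$. By (13) and the hypothesis,

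$$
V_z(x)-V_z(\bar x)=\big[G_{\bar s}(x)-G_{\bar s}(\bar x)\big]+\big[h_{\bar s}(w)-h_{\bar s}(\bar w)\big]=O(\|v\|^\beta).
$$

This again contradicts (12). ∎

### D. Proof of Corollary 3

**(a)** The sublevel sets of (1) are bounded. The definition of $x^+$ gives

$$
x-x^++\nabla F(x^+)-\nabla F(x)\in\partial V_z(x^+).
$$

Hence $\rho_z(x^+)\le C\|x-x^+\|$ for $x$ in a sublevel set. Applying $(\mathrm E_1)$ at $x^+$ proves LT1.

At a stationary point, put $u\triangleq(X^TY)_\Omega$. The inner product of the gradient with $(X,Y)$ vanishes, so

$$
\lambda\|X\|_F^2+\xi\|Y\|_F^2=2\langle z-u,u\rangle\le\|z\|^2/2 .
$$

Thus $\mathcal X_z^\star$ is compact. The finitely many stationary values split it into disjoint compact sets, which proves LT2.

**(b)** We show that $(\mathrm E_1)$ implies the claim; for local minima this implication is in [26]. Let $\bar x$ be stationary, let $H\triangleq\nabla^2V_z(\bar x)$, and let $\Pi$ be the orthogonal projector onto the range of $H$. Near $\bar x$, the set $M\triangleq\{x:\Pi\nabla V_z(x)=0\}$ is a manifold that contains $\mathcal X_z^\star$. Its tangent space at $\bar x$ is $\ker H$.

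For $x$ near $\bar x$, let $y$ be a nearest stationary point. If $x\in M$, then, as $x\to\bar x$,

$$
\nabla V_z(x)=(I-\Pi)\big(\nabla V_z(x)-\nabla V_z(y)\big)=o(\|x-y\|).
$$

Property $(\mathrm E_1)$ forces $x=y$. So $M$ and $\mathcal X_z^\star$ coincide near $\bar x$.

Suppose $H\succeq0$, and let $x$ be any point near $\bar x$. Then $x-y$ is normal to $M$ at $y$, and hence nearly orthogonal to $\ker H$. Taylor expansion at $y$ gives $V_z(x)\ge V_z(y)=V_z(\bar x)$.

**(c)** Let $\mathcal B$ be the semialgebraic set of weights for which the claim fails. Fix $c$ and replace the constraints by $\|x_i\|^2=z_i>0$. Theorem 1, with $h$ the indicator of $\{0\}$, gives both bounds for almost every $z$.

Rescaling each $x_i$ turns this problem into (2) with weights $(T_zc)_{ij}\triangleq\sqrt{z_iz_j}\,c_{ij}$, and it preserves both bounds. So, for every $c$, the set $\{z>0:T_zc\in\mathcal B\}$ is null. By Fubini's theorem, $T_z^{-1}\mathcal B$ is null for some $z>0$. Since $T_z$ is linear and invertible, $\mathcal B$ is null, and F1 completes the proof.

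**(d)** By Theorem 2 and Lemma 7, it suffices to prove $(\mathrm E_1)$ and $(\mathrm K_2)$ for

$$
\ell(W)\triangleq\lambda^{-1}G_s(W)=\tfrac12\sum_{l=1}^K\|W_l\|_F^2-\operatorname{tr}(W_0W_K\cdots W_1),
$$

where $W_0\triangleq-\lambda^{-1}(\mathcal A^*s)^T$ is fixed. The function $\ell$ is invariant under the compact group of maps $W_l\mapsto O_lW_lO_{l-1}^T$, where $O_0,\dots,O_K$ are orthogonal and $O_0W_0=W_0O_K$.

We show that, at every stationary point, the kernel of the Hessian is the tangent space to the orbit $\mathcal O$. Taylor expansion at a nearest point of $\mathcal O$ then gives, locally,

$$
\|\nabla\ell(W)\|\ge c\,d(W,\mathcal O),\qquad|\ell(W)-\ell(\mathcal O)|\le C\,d(W,\mathcal O)^2 .
$$

Both bounds follow by compactness.

Stationarity means $W_l^T=W_{l-1}\cdots W_1W_0W_K\cdots W_{l+1}$ for $1\le l\le K$. It implies $W_lW_l^T=W_{l+1}^TW_{l+1}$ for $1\le l<K$. Successive singular value decompositions therefore give orthonormal bases in which

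$$
W_l=\Sigma\oplus0\quad(1\le l\le K),\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)\succ0,
$$

possibly with $r=0$. The equations for $l=1$ and $l=K$ give $W_0=\Sigma^{2-K}\oplus T$ for some matrix $T$.

Call the first $r$ indices of each layer *active*. For a perturbation $(E_l)$, the second-order term of $\ell$ is

$$
\tfrac12\sum_l\|E_l\|_F^2-\sum_{k<l}\operatorname{tr}(W_0W_K\cdots E_l\cdots E_k\cdots W_1).
$$

It splits into blocks of four types.

1. *One active index $i$.* With $a_l=(E_l)_{ii}$, the block is $\|a\|^2-\frac12(\sum_la_l)^2$. It is nondegenerate because $K\ne2$.

2. *Two active indices $i<j$.* With $a_l=(E_l)_{ij}$ and $b_l=(E_l)_{ji}$, the block is $\frac12(\|a\|^2+\|b\|^2)-a^TJb$. Here $J$ is a $K\times K$ matrix with zero diagonal and positive off-diagonal entries. Since $K\ge3$, we have $J^TJ\ne I$, so the kernel has dimension at most $K-1$. Rotations of the $(i,j)$-plane in the $K-1$ hidden layers give $K-1$ independent kernel vectors, all tangent to $\mathcal O$.

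3. *An active index $i$ and the inactive indices.* Let $a_l$ and $b_l$ be the inactive parts of row $i$ and column $i$ of $E_l$. The block is
$$
\tfrac12\sum_{l<K}\|a_{l+1}-b_l\|^2+\tfrac12\big(\|a_1\|^2+\|b_K\|^2\big)-\sigma_i^{K-2}a_1^TTb_K .
$$
The kernel directions $a_{l+1}=b_l$ come from rotations in hidden layer $l$. The remaining ones satisfy $Tb_K=\sigma_i^{2-K}a_1$ and $T^Ta_1=\sigma_i^{2-K}b_K$. Pad these vectors with zeros, and set $A_0=a_1e_i^T-e_ia_1^T$ and $A_K=b_Ke_i^T-e_ib_K^T$. These matrices are skew-symmetric and satisfy $A_0W_0=W_0A_K$. They generate the orbit direction $E_1=\sigma_ie_ia_1^T$, $E_K=\sigma_ib_Ke_i^T$.

4. *Inactive indices only.* Since $K\ge3$, the trace contributes nothing, and the block is positive definite.

Every kernel vector is thus tangent to $\mathcal O$. The converse holds because $\mathcal O$ consists of stationary points. ∎

### E. Proof of Theorem 4

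Fix $z$ such that $V\triangleq V_z$ satisfies $(\mathrm K_2)$. By Theorem 1 and Corollary 3(d), generic $z$ have this property. Put $\Delta^k\triangleq\hat x^k_{i^k}-x^k_{i^k}$, with $\Delta^k=0$ for $k<0$.

#### 1) Step 1 – Descent

For $i=i^k$, optimality in (4) and C3 give

$$
\sum_j\big\langle\nabla_if_j(x^k(i,j)),\Delta^k\big\rangle+g_i(\hat x_i^k)-g_i(x_i^k)\le-\tau\|\Delta^k\|^2. \tag{14}
$$

Let $\mathcal K\subseteq\operatorname{dom}G$ be a product of compact convex sets that contains the initial sublevel set. Each $g_i$ has an affine minorant. If $x^k$ and its delayed copies lie in $\mathcal K$, then (14) yields $\tau\|\Delta^k\|^2\le C(1+\|\Delta^k\|)$. All such best responses therefore lie in the factors of a larger compact convex product $\mathcal K'$, independent of $\gamma$ and of the delays.

Let $L_j>0$ be a Lipschitz constant of $\nabla f_j$ on $\mathcal K'$, and set

$$
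L\triangleq\max_i\sum_{j:\ f_j\text{ depends on }x_i}L_j .
$$

Suppose $x^0,\dots,x^k\in\mathcal K$. By D2, each $x^k(i,j)$ lies in $\mathcal K$ and is within $\gamma\sum_{l=k-D}^{k-1}\|\Delta^l\|$ of $x^k$. The descent lemma, convexity of $g_i$ and (14) give

$$
V(x^{k+1})\le V(x^k)-\Big(\gamma\tau-\frac{L\gamma^2}2\Big)\|\Delta^k\|^2+L\gamma^2\|\Delta^k\|\sum_{l=k-D}^{k-1}\|\Delta^l\|.
$$

Define

$$
\tilde V_k\triangleq V(x^k)+\frac{L\gamma^2}2\sum_{l=k-D}^{k-1}(l-k+D+1)\|\Delta^l\|^2 .
$$

Young's inequality gives

$$
\tilde V_{k+1}\le\tilde V_k-c\|\Delta^k\|^2,\qquad c\triangleq\gamma\big(\tau-\gamma L(D+\tfrac12)\big)>0. \tag{15}
$$

In particular, $V(x^{k+1})\le\tilde V_0=V(x^0)$, so (15) holds for all $k$ by induction. Hence $\tilde V_k$ decreases to a finite limit $V^\infty$, $\Delta^k\to0$, and $V(x^k)\to V^\infty$.

#### 2) Step 2 – Progress over one window

Put $S_k\triangleq\sum_{l=k-D}^{k+B-1}\|\Delta^l\|^2$ and $y^k\triangleq(x^k)^+$. For $k\le l<k+B$ and $i=i^l$, optimality in (4) gives a vector $e^l$ with

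$$
e^l-\nabla_iF(x^k)\in\partial g_i(\hat x_i^l),\qquad\|e^l\|+\|\hat x_i^l-x_i^k\|=O(\sqrt{S_k}).
$$

Thus $\hat x_i^l=\operatorname{prox}_{g_i}(\hat x_i^l-\nabla_iF(x^k)+e^l)$. The proximal map is nonexpansive, and every agent updates in the window. It follows that

$$
\|y^k-x^k\|=O(\sqrt{S_k}),\qquad\rho_z(y^k)=O(\sqrt{S_k}), \tag{16}
$$

where the second estimate is obtained as in the proof of Corollary 3(a).

By uniform continuity on compact subsets of the domain, $V(y^k)\to V^\infty$. Since there are finitely many stationary values, $(\mathrm K_2)$ and (16) imply, for large $k$,

$$
|V(y^k)-V^\infty|=O(S_k). \tag{17}
$$

Consider the convex functions

$$
\psi_i(u)\triangleq g_i(u)-g_i(y_i^k)+\langle\nabla_iF(x^k),u-y_i^k\rangle .
$$

They vanish at $y_i^k$. From $x_i^k-y_i^k\in\partial\psi_i(y_i^k)$ we get $\psi_i(x_i^k)\ge0$. From $e^l\in\partial\psi_i(\hat x_i^l)$ we get $\psi_i(\hat x_i^l)\le\langle e^l,\hat x_i^l-y_i^k\rangle\le CS_k$. Applying convexity at each update of agent $i$, of which there is at least one, gives

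$$
\psi_i(x_i^{k+B})\le(1-\gamma)\psi_i(x_i^k)+CS_k .
$$

For $u=x^k$ and $u=x^{k+B}$, we have $\sum_i\psi_i(u_i)=V(u)-V(y^k)+O(S_k)$. Put $a_k\triangleq\tilde V_k-V^\infty\ge0$. Summing over $i$ and using (17), we obtain, for large $k$,

$$
a_{k+B}\le(1-\gamma)a_k+C'S_k. \tag{18}
$$

#### 3) Step 3 – Linear rate

By (15), $a_k\le a_{k-D}$ and $cS_k\le a_{k-D}-a_{k+B}$. Substituting in (18) gives

$$
a_{k+B}\le\Big(1-\frac{\gamma c}{c+C'}\Big)a_{k-D}.
$$

So $a_k$ decays geometrically, and so does $\|\Delta^k\|^2\le a_k/c$. Therefore $x^k$ converges R-linearly to some $x^\star$, and $V(x^k)$ converges R-linearly to $V(x^\star)$. By (16) and closedness of the graph of $\partial V$, the limit $x^\star$ is stationary. ∎
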